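# Path-Constrained Markov Decision Processes: exact safety and near-optimality with horizon-free memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Path-Constrained Markov Decision Process (PC-MDP) asks for a policy that maximizes a discounted reward while undiscounted, unnested *until* formulas hold with prescribed probabilities. Since only the reward is discounted, good policies may have to keep track of time. We determine how much memory this takes, up to one logarithmic factor. Assume that the state shows which constraints are still undecided, that values are normalized to $[0,1]$, and that memory updates may be randomized. Then $O(\varepsilon^{-1}\log\varepsilon^{-1})$ memory states suffice to satisfy any feasible set of constraints exactly and to come within $\varepsilon$ of the best history-dependent policy. This bound depends neither on the discount factor nor on the numbers of states and constraints. A three-state example requires $\Omega(\varepsilon^{-1})$ memory states when the discount factor is close to 1. Under the same assumptions, we give fully polynomial approximation schemes that keep both the constraints and the discount factor unchanged. Without the assumption on the state, $n$ constraints multiply the state space and the memory by at most $2^n$.

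## 1 INTRODUCTION

Decision-theoretic planning and probabilistic model-checking treat time differently. A planner usually discounts the future, whereas a model-checker counts a failure whenever it occurs. Consider a power plant that earns money while it runs and must eventually be shut down safely with a given probability. An hour of operation carries the same risk today as next year, but it is worth more today. The right decision thus depends on the date, even if the plant is in the same physical state.

Teichteil-Königsbuch [17] introduced PC-MDPs to handle both criteria in one optimization problem. His algorithm searches among stationary policies, replaces path probabilities by discounted ones, and raises the discount factor $\gamma$ until the resulting policy passes validation. The final discount factor is therefore chosen by the algorithm. To keep the designer's discount factor, one can add a step counter to the policy, but its range grows with the horizon $1/(1-\gamma)$. This horizon is very long in systems that act every second and are assessed over years.

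We show that the horizon can be removed altogether. We call an instance *monitored* if its state shows which constraints are still undecided. For monitored instances with $n$ constraints, normalized values and randomized memory updates, we prove the following.

* **Memory.** Every policy can be replaced by one with at most $28\varepsilon^{-1}\log_2(12/\varepsilon)$ memory states that gives *exactly* the same probability to each constraint and whose discounted occupation measure is within $\varepsilon$ in total variation (Theorem 2). This is our main result. Its proof is an existence argument.
* **Optimality.** The worst-case memory needed for $\varepsilon$-optimality is $\min\{1/\varepsilon,1/(1-\gamma)\}$, up to a factor $O(\log(2/\varepsilon))$ (Corollary 1). With deterministic memory updates, no bound independent of $\gamma$ exists for small $\varepsilon$.
* **Algorithms.** An exactly feasible, $\varepsilon$-optimal policy is computable in time polynomial in the input size and $1/\varepsilon$, with $\gamma$ written in binary (Theorem 1). A randomized algorithm also reduces its memory, averaged over states, to $O((n+1)\varepsilon^{-1}\log^4(2/\varepsilon))$ (Theorem 3).

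Section 2 recalls the two underlying models. Section 3 states the problem and discusses related work. Section 4 proves the upper bounds, and Section 5 the lower bound. Section 6 lists what remains open.

## 2 DISCOUNTED REWARDS AND PATH PROBABILITIES

### 2.1 Markov Decision Processes

An MDP has finite sets $S$ of states and $A$ of actions, transition probabilities $T(s,a,s')$, an initial distribution $\alpha$, and expected one-step rewards $r(s,a)$, rescaled to lie in $[0,1]$. A *policy* may be randomized and history-dependent. For $0<\gamma<1$, its occupation measure and value are
$$\mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad V^\pi=r\cdot\mu^\pi\in[0,1].$$
This is the value of [17] multiplied by $1-\gamma$. In algorithmic statements, all data are rational and written in binary.

### 2.2 Path constraints

For $1\le i\le n$, let $F_i,G_i\subseteq S$. A path satisfies $F_i\,\mathcal U\,G_i$ if it reaches $G_i$ and stays in $F_i$ until then. A constraint has the form $\Pr(F_i\,\mathcal U\,G_i)\diamond_i p_i$ with $\diamond_i\in\{<,\le,\ge,>\}$, evaluated from $\alpha$.

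The formula is undecided while the path stays in $O_i=F_i\setminus G_i$. Formally, the instance is **monitored** if no transition enters any $O_i$ from outside. This is close to the transience assumption of [17]. Any instance becomes monitored if we add to the state the set of undecided constraints, which multiplies $|S|$, and the memory bounds below, by at most $2^n$.

*From now on, all instances are monitored.* Then
$$\Pr(F_i\,\mathcal U\,G_i)=\alpha(G_i)+C_i^\pi,\qquad C^\pi=E\sum_{t\ge0}c(s_t,a_t)\in[0,1]^n,$$
where $c_i(s,a)=\mathbf 1[s\in O_i]\,T(s,a,G_i)$.

Let $\mathcal C_\nu$ be the set of vectors $C^\pi$ achievable from an initial distribution $\nu$, and write $\mathcal C_s$ when $\nu$ is concentrated on $s$. Let $Z$ be the largest set of states in which every state has an action with $c=0$ whose successors all lie in $Z$. For a vector $\varphi$ on $S\times A$, put $(\varphi T)(s)=\sum_{s',a}\varphi(s',a)T(s',a,s)$. The next lemma is a variant of known results [5, 10].

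**Lemma 1.** *The set $\mathcal C_\nu$ is the polytope of vectors $\sum_{s,a}\varphi(s,a)c(s,a)$, where $\varphi,\psi\ge0$ satisfy*
$$\sum_a\varphi(s,a)+\psi(s)=\nu(s)+(\varphi T)(s)\quad(s\in S),\qquad\psi(S\setminus Z)=0.\tag{1}$$
*Each solution yields a policy that achieves its vector with one randomly updated bit of memory.*

*Proof.* Given a policy, let $\varphi_t$ be its expected state-action counts before time $t$, and $\psi_t$ the law of $s_t$. They satisfy the balance equations in (1). Almost surely, every pair used infinitely often has all its successors visited infinitely often. Such a pair has $c=0$, because $O_i$ cannot be re-entered. The states visited infinitely often therefore lie in $Z$, so $\psi_t(S\setminus Z)\to0$. A linear image of a polyhedron is closed. Applying this to the map $(\varphi,\psi)\mapsto(\sum\varphi c,\psi(S\setminus Z))$ gives a solution of (1) with vector $C^\pi$.

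Conversely, in state $s$, either play $a$ or set the bit, with probabilities proportional to $\varphi(s,a)$ and $\psi(s)$. Once the bit is set, stay in $Z$ with $c=0$. The expected visit counts before this happens form the least nonnegative solution of the balance equations of this chain. The given solution exceeds them by a finite invariant measure. That measure sends no flow into $O_i$, hence none out of it, so it contributes nothing to $c_i$. □

## 3 THE MEMORY OF PATH-CONSTRAINED POLICIES

### 3.1 The optimization problem

A policy is *feasible* if it satisfies all the constraints. Let $V^*$ be the supremum of $V^\pi$ over feasible policies, for the given $\gamma$. A policy is *$\varepsilon$-optimal* if it is feasible and $V^\pi\ge V^*-\varepsilon$.

A *controller* with $m$ memory states draws its initial memory given $s_0$. In state $s$ with memory $k$, it draws an action $a$ given $(s,k)$, observes $s'$, and draws its next memory given $(s,k,a,s')$. Each controller has the same law on paths as some policy. The stationary policies of [17] are the case $m=1$.

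We study $m^*(\gamma,\varepsilon)$, the least $m$ such that every feasible monitored instance with discount factor $\gamma$ has an $\varepsilon$-optimal controller with $m$ memory states.

### 3.2 Relations to other constrained MDP models

When objective and constraints share one discount factor, stationary policies suffice [2]. Undiscounted multi-objective problems are also solved by linear programming [10], and two randomly updated memory states suffice for expected long-run averages [5].

With several discount factors, Feinberg and Shwartz [11] and Chatterjee, Forejt and Wojtczak [8] obtain policies that become stationary after a number of steps that depends on the instance. Recent work on welfare under different discount factors also unrolls time [3]. Counter sizes for finite-horizon problems are studied in [9].

Closest to our model, Sprauel, Kolobov and Teichteil-Königsbuch [16] obtain $\varepsilon$-optimal policies when all thresholds are 0 or 1. Savas et al. [15] treat a target that must be reached with maximal probability. We allow arbitrary thresholds, for which a single constraint can already force memory.

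We borrow several tools:

* Replacing time by random ticks is familiar from option pricing [6].
* The index structure in Section 4.3 is that of Fenwick trees [12].
* Section 4.4 replaces dominated controller nodes by mixtures as in [14], uses a conditioning argument from smoothed analysis [4], and decomposes a solution as in [7].
* The lower bound is inspired by the theorem that Erlang laws are the least variable phase-type laws [1].

## 4 SOLVING PC-MDPs WITH SMALL CONTROLLERS

### 4.1 A random clock

Fix $0<\varepsilon<1$, and set
$$\beta=(\varepsilon/12)^2,\qquad\rho=\min\{\gamma,1-\beta\},\qquad q=\frac{1-\gamma}{1-\rho},\qquad z_u=\rho^u\quad(u\in\mathbb Z).$$
Let $B$ be the largest power of two not exceeding $1/(1-\rho)$. Put $K=\lceil4\ln(8/\varepsilon)\rceil$ and $N=BK$. Note that $B\le\min\{1/(1-\gamma),144/\varepsilon^2\}$.

At each step, a *tick* occurs independently with probability $q$. The *weight* at time $t$ is $X_t=\rho^{J_t}$, where $J_t$ counts the ticks so far. A *clocked policy* may observe past ticks. Its surrogate value is
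$$\tilde V=(1-\gamma)\,E\sum_{t\ge0}(X_t-z_N)^+\,r(s_t,a_t).$$

**Lemma 2.** *We have $EX_t=\gamma^t$. Every clocked policy satisfies $V\ge\tilde V-\varepsilon/4$. Every policy that ignores the ticks satisfies $\tilde V\ge V-\varepsilon/4$.*

*Proof.* The first claim follows from $1-q+q\rho=\gamma$. Likewise, $EX_t^2=\chi^t$ with $\chi=1-(1-\gamma)(1+\rho)$. Here $\gamma^2\le\chi\le\gamma$ and $\chi-\gamma^2\le(1-\gamma)\beta$, so $\operatorname{Var}X_t\le t\gamma^{t-1}(1-\gamma)\beta$. By Cauchy–Schwarz,
$$\sum_{t\ge1}\sqrt t\,\gamma^{(t-1)/2}\le(1-\sqrt\gamma)^{-3/2}\le\Big(\frac2{1-\gamma}\Big)^{3/2}.$$
Hence $(1-\gamma)\sum_tE|X_t-\gamma^t|\le3\sqrt\beta=\varepsilon/4$, which gives the second claim.

If the policy ignores the ticks, then $V=(1-\gamma)E\sum_tX_tr(s_t,a_t)$. Each value of $J_t$ lasts $1/q$ steps on average, and $1/2<B(1-\rho)\le1$. Therefore
$$V-\tilde V\le(1-\rho)\sum_{u\ge0}\min\{z_u,z_N\}\le(K+1)e^{-K/2}\le2e^{-K/4}\le\varepsilon/4.\qquad\square$$

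### 4.2 Linear programming at the prescribed discount factor

The surrogate value and the constraints are both linear in the undiscounted occupation measure of the MDP extended with the tick count. With $\varphi_{-1}=0$, consider the following program in nonnegative variables $\varphi_0,\dots,\varphi_N,\psi$:
$$\begin{aligned}\text{maximize }\ &(1-\gamma)\sum_{u<N}(z_u-z_N)\,r\cdot\varphi_u\\
\text{subject to }\ &\sum_a\varphi_u(\cdot,a)=\mathbf 1[u=0]\,\alpha+(1-q)\varphi_uT+q\varphi_{u-1}T\qquad(u<N),\\
&(\varphi_N,\psi)\text{ satisfies (1) with }\nu=q\varphi_{N-1}T,\\
&\alpha(G_i)+\sum_{u\le N}c_i\cdot\varphi_u\ \diamond_i\ p_i\qquad(1\le i\le n).\end{aligned}\tag{2}$$

**Theorem 1.** *For a monitored PC-MDP, one can decide feasibility and, if it holds, compute an $\varepsilon$-optimal controller with $N+2=O(\varepsilon^{-2}\log(2/\varepsilon))$ memory states. The time is polynomial in the input size and $1/\varepsilon$.*

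*Proof.* Run a feasible policy $\pi$ alongside independent ticks. For $u<N$, let $\varphi_u$ be its expected counts while $J_t=u$. Represent its behavior after the $N$-th tick by Lemma 1. This gives a solution of (2) with objective at least $V^\pi-\varepsilon/4$.

Conversely, given a solution, count ticks and play proportionally to $\varphi_u(s,\cdot)$ while the count is $u<N$. Then use the controller of Lemma 1. Since $q>0$, the balance equations of this controller have a unique solution at each level $u<N$, so its expected counts are $\varphi_u$. It is therefore feasible, and its surrogate value equals the objective.

Systems with strict linear inequalities are solvable in polynomial time. If (2) has a solution, optimize over the program with all inequalities made weak, and mix the optimizer with that solution, giving the latter weight $\varepsilon/4$. The resulting controller is feasible and has surrogate value
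$$\tilde V^0\ge V^*-\varepsilon/2.\tag{3}$$
Lemma 2 concludes the proof. □

### 4.3 Forgetting most of the clock

The preceding controller distinguishes about $\varepsilon^{-2}$ dates in every state. We now replace the tick count by an *index* that skips ahead where the exact date matters little, and then waits for the clock to catch up. The controller cannot afford to remember how long it has waited. However, rewards are linear in the weight, so the index only needs to be right on average, given the state and the memory. A fixed point will provide waiting probabilities with this property.

For $r\in[0,1]^{S\times A}$, $\lambda\in\mathbb R^n$ and $x\ge0$, define
$$W(s,x)=\sup E\sum_{t\ge0}\Big[(1-\gamma)(xX_t-z_N)^+r(s_t,a_t)+\lambda\cdot c(s_t,a_t)\Big],$$
where the supremum is over clocked policies started in $s$. This function is continuous in $(r,\lambda)$. In $x$, it is convex, nondecreasing and 1-Lipschitz. For $x\le z_N$, it equals $W(s,0)=\max_{\kappa\in\mathcal C_s}\lambda\cdot\kappa$.

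Write
$$g(s,a,x)=(1-\gamma)(x-z_N)r(s,a)+\lambda\cdot c(s,a).$$
Conditioning on the first step gives, for $x\ge z_N$,
$$W(s,x)=\max_a\Big\{g(s,a,x)+\sum_{s'}T(s,a,s')\big[(1-q)W(s',x)+qW(s',\rho x)\big]\Big\}.\tag{4}$$

For $0\le u\le N$, let $\ell_{s,u}$ be the affine function that agrees with $W(s,\cdot)$ at $z_u$ and $z_{u+1}$. Its slope $y_{s,u}$ lies in $[0,1]$ and is nonincreasing in $u$. The last function $\ell_{s,N}$ is the constant $W(s,0)$.

Finally, put
$$b(u)=\gcd(u,B),\qquad I_u=[z_u,\,z_{u-b(u)}],\qquad\theta=\varepsilon/12.$$
Call $u<N$ *skippable* if $b(u)<B$. In that case $u+b(u)\le N$ and $I_u\subseteq I_{u+b(u)}$, and we write $\Delta(s,u)=y_{s,u}-y_{s,u+b(u)}$.

**Lemma 3.** *Let $u<N$.*

*(i) If $a$ attains the maximum in (4) at $(s,z_u)$, then for all $x\ge z_u$,*
$$\ell_{s,u}(x)\le g(s,a,x)+\sum_{s'}T(s,a,s')\big[(1-q)\ell_{s',u}(x)+q\ell_{s',u+1}(\rho x)\big].\tag{5}$$

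*(ii) If $x\ge z_{u+1}$, then $\ell_{s,u+1}(x)\le\ell_{s,u}(x)$.*

*(iii) If $u$ is skippable, $b=b(u)$, $\Delta(s,u)\le\theta$ and $x\in I_u$, then*
$$\ell_{s,u}(x)-3\theta z_u\le\ell_{s,u+b}(x)-3\theta z_{u+b}.$$

*Proof.* Both sides of (5) are affine in $x$. By (4), they are equal at $z_u$, and the left side is at least the right side at $z_{u+1}<z_u$. This proves (i).

Item (ii) follows from the identity
$$\ell_{s,u}(x)-\ell_{s,u+1}(x)=(y_{s,u}-y_{s,u+1})(x-z_{u+1}).$$

For (iii), summing this identity gives $\ell_{s,u}(x)-\ell_{s,u+b}(x)\le\theta(z_{u-b}-z_{u+b})$. As $b\le B/2$, we have $\rho^b\ge1/2$. Thus $z_{u-b}-z_{u+b}=(1+\rho^{-b})(z_u-z_{u+b})\le3(z_u-z_{u+b})$. □

We now describe a family of controllers. A *node* is a pair $v=(s,u)$ with $0\le u<N$. Each node has an action distribution $\sigma(v)$, a skipping probability $j(v)$ and a waiting probability $w(v)$. We require $j(v)=0$ unless $u$ is skippable. Each state has a target vector $\kappa_s\in\mathcal C_s$. Put $\eta=\varepsilon(1-\gamma)/(4N)$.

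The controller starts at $(s_0,0)$, and at each visit to a node $v=(s,u)$ it proceeds as follows.

1. With probability $\eta$, it stops.
2. Otherwise, with probability $j(v)$, it *skips* to $(s,u+b(u))$. No time passes.
3. Otherwise, it plays $a\sim\sigma(v)$ and observes $s'$. Without a tick, it moves to $(s',u)$. With a tick, it *waits* at $(s',u)$ with probability $w(v)$, and otherwise *advances* to $(s',u+1)$.

It also stops when the index reaches $N$. Let $\tau$ be the stopping time and $\nu$ the law of $s_\tau$. After stopping, it runs the controller of Lemma 1 for the vector $\sum_s\nu(s)\kappa_s\in\mathcal C_\nu$. Denote its overall constraint vector by $C$, and put
$$\tilde\mu(s,a)=(1-\gamma)E\sum_{t<\tau}(X_t-z_N)\mathbf 1[s_t=s,a_t=a].$$
Then $r\cdot\tilde\mu\le\tilde V$ for every reward function $r$.

Let $\varphi(v)$ be the expected number of visits to $v$, and $\omega(v)$ the expected sum of the weights at these visits. Since $\eta>0$, the quantities $\varphi,\omega,\tilde\mu,C$ are finite and continuous in $(\sigma,j,w,\kappa)$. When $\varphi(v)>0$, the *mean weight* at $v$ is $\xi(v)=\omega(v)/\varphi(v)$.

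**Lemma 4.** *Suppose that at every node $v=(s,u)$,*
$$w(v)>0\Rightarrow\rho\,\omega(v)\ge z_u\varphi(v),\qquad w(v)<1\Rightarrow\rho\,\omega(v)\le z_u\varphi(v).\tag{6}$$
*Then $\xi(s,u)\in I_u$ whenever $\varphi(s,u)>0$.*

*Proof.* Consider only nodes with $\varphi>0$, and let $\delta(v)$ be the distance from $\xi(v)$ to $I_u$. Given the node, the next move is independent of the current weight. So a move out of $v$ carries mean weight $\xi(v)$ without a tick, and $\rho\xi(v)$ with one.

We claim that this mean weight is within $\delta(v)$ of the interval of the destination index.

* Without a tick, including a skip, the destination interval contains $I_u$.
* For a wait, (6) gives $z_u\le\rho\xi(v)\le\xi(v)$, which proves the claim.
* For an advance, (6) gives $\rho\xi(v)\le z_u$, and $I_{u+1}\supseteq[z_{u+1},z_u]$. The distance is thus $\rho(z_u-\xi(v))^+\le\delta(v)$.

The initial weight 1 lies in $I_0$. Each $\xi(v')$ is the flow-weighted average of the arriving mean weights, and distance to an interval is convex. Hence
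$$\varphi(v')\delta(v')\le\sum_v\varphi(v)\Pr(v\to v')\,\delta(v).$$
Summing over $v'$ gives $\sum\varphi\delta\le(1-\eta)\sum\varphi\delta$, so $\delta=0$. □

**Theorem 2.** *Let $\pi$ be any policy of a monitored PC-MDP, and let $0<\varepsilon<1$. There is a controller $\pi'$ with at most*
$$\min\Big\{N+2,\ \frac{28}{\varepsilon}\log_2\frac{12}{\varepsilon}\Big\}$$
*memory states such that $C^{\pi'}=C^\pi$ and $\frac12\|\mu^{\pi'}-\mu^\pi\|_1\le\varepsilon$.*

*Proof.* **The fixed point.** Fix $\Lambda>0$. We treat $r\in[0,1]^{S\times A}$ and $\lambda\in[-\Lambda,\Lambda]^n$ as further parameters, and choose $(\sigma,j,w,\kappa,r,\lambda)$ so that:

(a) $\sigma(s,u)$ is supported on maximizers of (4) at $(s,z_u)$, and $\lambda\cdot\kappa_s=W(s,0)$;

(b) at skippable nodes, $j(v)>0$ implies $\Delta(v)\le\theta$, and $j(v)<1$ implies $\Delta(v)\ge\theta$;

(c) condition (6) holds;

(d) $(r,\lambda)$ minimizes $r'\cdot(\tilde\mu-\mu^\pi)+\lambda'\cdot(C-C^\pi)$ over all $(r',\lambda')$ in its domain.

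Each condition says that a block of parameters maximizes a linear function over a compact convex set, with coefficients continuous in all the parameters. For instance, the coefficient of $j(v)$ is $\theta-\Delta(v)$, and that of $w(v)$ is $\rho\omega(v)-z_u\varphi(v)$. The product of the sets of maximizers is nonempty and convex, and has a closed graph. Kakutani's fixed-point theorem therefore provides such a choice.

**The value.** Put $\Psi(s,u,x)=\ell_{s,u}(x)-3\theta z_u$. Consider a visited node $(s,u)$ with mean weight $\xi$, which lies in $I_u$ by Lemma 4.

* A skip does not decrease $\Psi$, by (b) and Lemma 3(iii).
* When an action $a$ is played, $\Psi(s,u,\xi)$ is at most $g(s,a,\xi)$ plus the expected next value of $\Psi$. This follows from (a) and (5), using $z_{u+1}\le z_u$ for an advance and Lemma 3(ii) for a wait.
* For a stop in step 1, the Lipschitz bound gives $\Psi(s,u,\xi)\le\lambda\cdot\kappa_s+\xi$. At index $N$, we have $\Psi\le\lambda\cdot\kappa_s$.

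Multiply these inequalities by the expected numbers of the corresponding moves, and add them. Both $\Psi$ and $g$ are affine in the weight. The values of $\Psi$ arriving at and leaving each node therefore cancel, except for the initial arrivals. We obtain
$$\sum_s\alpha(s)W(s,1)-3\theta\ \le\ r\cdot\tilde\mu+\lambda\cdot C+\eta\sum_v\omega(v).$$
At most $N$ nodes are visited at each time, so $\sum_v\omega(v)\le N/(1-\gamma)$, and the last term is at most $\varepsilon/4$. By Lemma 2,
$$\sum_s\alpha(s)W(s,1)\ge r\cdot\mu^\pi+\lambda\cdot C^\pi-\varepsilon/4.$$
The minimum in (d) is thus at least $-3\varepsilon/4$. Taking first $r'=0$ and then $\lambda'=0$ gives
$$\|C-C^\pi\|_1\le1/\Lambda,\qquad r'\cdot\tilde\mu\ge r'\cdot\mu^\pi-3\varepsilon/4\quad\text{for all }r'\in[0,1]^{S\times A}.\tag{7}$$

**The memory.** In state $s$, step 3 is executed only at indices in $M_s=\{u<N:j(s,u)<1\}$. There are $K$ non-skippable indices. For each power of two $b<B$, the ranges $[u,u+b]$ with $b(u)=b$ are disjoint, so the corresponding numbers $\Delta(s,u)$ sum to at most 1. By (b), at most $1/\theta$ of these indices belong to $M_s$. Hence
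$$|M_s|+2\le K+2+\frac{\log_2B}{\theta}\le\frac{28}{\varepsilon}\log_2\frac{12}{\varepsilon}.$$
Also $|M_s|\le N$.

The controller stores either the rank of its index in $M_s$, or one of the two memory states of Lemma 1. Ticks, waits, skips and stops are drawn inside the memory update and need not be stored.

**Exactness.** Let $\Lambda\to\infty$ along a sequence on which $(\sigma,j,w,\kappa)$ converges and the sets $M_s$ are constant. The limit controller $\pi'$ has $j=1$ outside these sets, so it obeys the same memory bound. By continuity, $C^{\pi'}=C^\pi$ and the second part of (7) still holds. Lemma 2 then gives $r'\cdot\mu^{\pi'}\ge r'\cdot\mu^\pi-\varepsilon$ for all $r'\in[0,1]^{S\times A}$. This is the stated total variation bound. □

### 4.4 Computing small controllers

Kakutani's theorem does not provide an efficient algorithm. We obtain one by another route, at the price of a weaker bound on the memory.

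Fix the given reward $r$ and a vector $\lambda$. Equation (4) at $z_0,\dots,z_{N-1}$ is the Bellman equation of a finite transient MDP with terminal payoffs $W(s,0)$. Compute a deterministic optimal rule $\sigma^*(s,u)$ for it. Take terminal vectors $\kappa_s$ from basic solutions of (1) that maximize $\lambda\cdot\kappa_s$.

In this subsection, $\ell_{s,u}(x)$ denotes the expectation of
$$\sum_{t<\tau}g(s_t,a_t,xX_t)+\lambda\cdot\kappa_{s_\tau}$$
when $\sigma^*$ is followed from $(s,u)$, advancing at every tick until index $N$. This affine function lies below $W(s,\cdot)$ and touches it at $z_u$. It satisfies (5) with equality for $a=\sigma^*(s,u)$ and *all* $x$. Its slope $y_{s,u}\in[0,1]$ is nonincreasing in $u$. Omitting $s$, for $v<v'$ we have
$$\ell_v(x)-\ell_{v'}(x)=(y_v-y_{v'})(x-\zeta)\quad\text{for some }\zeta\in[z_{v'},z_v].\tag{8}$$

We perturb these lines so that few remain on their upper envelope. Put $L=1+\log_2B$, $\vartheta=\varepsilon/(8L)$ and $h_u=z_{u-b(u)}-z_u$. For $1\le u\le N$, draw independent bonuses $D_u$ uniformly from $[\vartheta h_u,2\vartheta h_u]$, and define
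$$P_{s,u}=\ell_{s,u}+\sum_{k\le u}D_k.$$
For each value of $b(u)$, the ranges $(u-b(u),u]$ are disjoint. Thus $\sum_uh_u\le L$ and $\sum_uD_u\le\varepsilon/4$.

**Lemma 5.** *For each $s$, the expected number of pieces of $\max_uP_{s,u}$ on $[0,1]$ is $O(\varepsilon^{-1}\log^4(2/\varepsilon))$.*

*Proof.* If $B=1$, there are only $K+1$ lines. Assume $B\ge2$. Then $\rho^B\ge1/4$, so every $h_u$ is at least $\beta4^{-K}$.

Almost surely, exactly two lines, with indices $v<v'$, meet at each breakpoint. Charge the breakpoint to an index $u\in(v,v']$ with the largest $b(u)$. The maximizing index is monotone in $x$, so no index is charged twice. Multiples of $B$ receive at most $K$ charges. If $b=b(u)<B$, both $v$ and $v'$ lie in the *window* $[u-b,u+b)$.

Fix such a $u$ and condition on all bonuses except $D_u$. Let $v(x)$ and $v'(x)$ be the least maximizers among the indices below $u$ and among those at least $u$, respectively. Neither depends on $D_u$, and neither does
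$$\Phi(x)=P_{v(x)}(x)-P_{v'(x)}(x)+D_u.$$
This function is continuous and piecewise affine, with slope $y_{v(x)}-y_{v'(x)}\ge0$.

Let $\Omega_u$ be the set of $x\in[0,1]$ where both maximizers lie in the window and $0<\Phi(x)\le2\vartheta h_u$. A charge to $u$ implies $D_u\in\Phi(\Omega_u)$. Therefore
$$\Pr(u\text{ is charged})\le E\int_{\Omega_u}\frac{\Phi'(x)}{\vartheta h_u}\,dx.\tag{9}$$
For almost every $x\in\Omega_u$, (8) gives $x>\zeta\ge z_{u+b}$ and
$$\Phi'(x)(x-\zeta)\le2\vartheta\sum_{u-b<k<u+b}h_k\le4\vartheta Lh_u,\tag{10}$$
where we used $z_{u-b}-z_{u+b}\le2h_u$.

*Near points.* The part of $\Omega_u$ with $x\le z_{u-b}+h_u$ has length at most $3h_u$. It contributes at most $3(y_{u-b}-y_{u+b})/\vartheta$ to (9). The sum over all $u$ is at most $3L/\vartheta$.

*Far points.* For the remaining $x\in\Omega_u$, let $u^*$ be the least overall maximizer, and put $d(x)=x-z_{u^*}$. Since $u^*$ lies in the window, $h_u<d(x)\le3(x-\zeta)$. By (10), the integrand is at most $12L/d(x)$. Each index lies in at most $L$ windows. The far points therefore contribute at most $12L^2\,E\int dx/d(x)$ in total, the integral being over points that are far for some $u$.

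We bound the measure of the far points with $R\le d(x)<2R$. Those with $z_{u^*}-z_N<R$ lie in an interval of length $3R$. For any other, let $k$ be the first index with $z_{u^*}-z_k\ge R$. Since $z_{k-1}-z_k\le h_u<2R$, we have $x-z_k\le5R$. Optimality of $u^*$ and (8) give
$$5R\,(y_{u^*}-y_k)\ge\sum_{u^*<i\le k}D_i\ge\vartheta R.$$
So the slopes of the tangents change by at least $\vartheta/5$ within $[x-5R,x]$. At most $5/\vartheta$ such intervals can be disjoint, and hence these points have measure at most $50R/\vartheta$.

Each dyadic scale $R$ thus adds $O(1/\vartheta)$ to the integral, and there are $O(\log(2/\varepsilon))$ scales. Adding all contributions proves the lemma. □

Finitely many random bits suffice. The envelope is determined by the signs of $O(N^3)$ affine functions of the bonuses. Truncating the underlying uniform variables to $k$ bits changes each sign with probability at most $2N2^{-k}$. Taking $k=O(\log N)$ therefore adds at most 1 to the expectation.

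**Theorem 3.** *For a feasible monitored PC-MDP with $n$ constraints, a randomized algorithm always returns an $\varepsilon$-optimal controller that uses*
$$O\big((n+1)\,|S|\,\varepsilon^{-1}\log^4(2/\varepsilon)\big)$$
*pairs of a state and a memory state. Its expected time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* We first build a controller for a given $\lambda$. Let $M_s$ be the set of indices on the envelope at $s$. Redraw the bonuses until $\sum_s|M_s|$ is at most twice the bound on its expectation. This takes at most two trials on average.

On $[0,1]$, each line $P_{s,u}$ lies below a mixture of at most two envelope lines. If its slope is between those of two adjacent pieces, take their mixture with the same slope, which passes through their breakpoint. Otherwise, take the first or the last piece.

The controller starts with index 0. On arrival at $(s,u)$, it redraws its index from this mixture. It stops if the new index is $N$, and otherwise stops with probability $\eta$. If it continues, it plays $\sigma^*$ and advances on a tick. After stopping, it uses Lemma 1 as before.

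By domination and the equality in (5), the sum of $P_{s_t,u_t}(X_t)$ and the accumulated terms $g$ is a submartingale until the stop. Its increments are bounded, and $\tau$ has a geometric tail. At the stop, $P\le\lambda\cdot\kappa_s+\varepsilon/4$, with an additional term $X_\tau$ if the index is not $N$. This additional term has expectation at most $\eta/(1-\gamma)\le\varepsilon/4$. Let $C^0$ be the constraint vector of the controller in (3). Then
$$r\cdot\tilde\mu+\lambda\cdot C\ \ge\ \sum_s\alpha(s)W(s,1)-\varepsilon/2\ \ge\ \tilde V^0+\lambda\cdot C^0-\varepsilon/2.$$

For every queried $\lambda$, we can thus produce a violated inequality of the form
$$r\cdot\tilde\mu+\lambda\cdot(C-C^0)\le\tilde V^0-\varepsilon.\tag{11}$$
Its coefficients are determined by the deterministic rule $\sigma^*$, the basic solutions defining $\kappa_s$, and the sets $M_s$. Their length is therefore polynomially bounded, independently of $\lambda$.

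We use the following property of the ellipsoid method [13, Chapter 6]. If every query is answered by a violated inequality of polynomially bounded length, then in polynomial time the returned inequalities form an infeasible system.

Applied to this system, Farkas' lemma gives a convex combination of the corresponding controllers with $C=C^0$ and $r\cdot\tilde\mu\ge\tilde V^0-\varepsilon$. Linear programming finds one that uses at most $n+1$ of them. Draw the component as part of the initial memory. The resulting controller is feasible and has the stated size. By (3) and Lemma 2, its value is at least $V^*-2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. □

## 5 A THREE-STATE EXAMPLE AND THE LOWER BOUND

Consider a plant with states `run`, `off` and `fail`, started in `run`. The last two states are absorbing and give no reward. In `run`, the action *produce* earns 1, stays in `run` with probability $\gamma$, and otherwise leads to `fail`. The action *shut down* earns 0 and leads to `off`. The only constraint is $\Pr(\texttt{true}\ \mathcal U\ \texttt{off})\ge1/2$. This instance is monitored.

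**Theorem 4.** *Suppose that $m(1-\gamma)\le1/8$. In this instance, every feasible controller with $m$ memory states has value at most $V^*-\frac1{80(m+1)}$. If its memory updates are deterministic, its value is at most $V^*-\frac1{160}$.*

*Proof.* Run the controller as if no failure occurred. Let $k_0,k_1,\dots$ be its memory states and $\tau$ the number of production steps. Put $Y=\gamma^\tau$, with $Y=0$ if $\tau=\infty$. In the real process,
$$p:=\Pr(\texttt{true}\ \mathcal U\ \texttt{off})=EY,\qquad V=\frac{1-EY^2}{1+\gamma}.$$

Let $e(k)$ be the expectation of $Y$ when starting with memory $k$. The successive conditional expectations of $Y$ are
$$p,\quad e(k_0),\quad\gamma e(k_1),\ \dots,\ \gamma^\tau e(k_\tau),\quad\gamma^\tau.$$
The variance of $Y$ is the expected sum of the squared increments of this martingale.

When $\tau<\infty$, the sequence $p,e(k_0),\dots,e(k_\tau),1$ exceeds its previous maximum at most $m+1$ times. Its rises at these steps add up to at least $1-p$. Moreover,
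$$\gamma e(k_{t+1})-e(k_t)\ge e(k_{t+1})-e(k_t)-(1-\gamma).$$
Hence at most $d=m+1$ positive martingale increments have a sum of at least $Y(1-p-m(1-\gamma))$.

With deterministic updates, $e(k_t)\ge\gamma e(k_{t+1})$. Only the first and last increments can then be positive, so we may take $d=2$.

Write $p=1/2+x$, where $x\ge0$ by feasibility. Cauchy–Schwarz and $EY^2\ge1/4$ give
$$EY^2=p^2+\operatorname{Var}Y\ge\frac14+x+\frac{\big((3/8-x)^+\big)^2}{4d}\ge\frac14+\frac9{256d}.$$

On the other hand, a policy can randomize between two consecutive shutdown times so that $EY=1/2$. Then
$$\operatorname{Var}Y\le\frac{(1-\gamma)^2}4\le\frac1{256m^2}\le\frac2{256d}.$$
The two values differ by at least $7/(512d)\ge1/(80d)$. □

Applying Theorem 2 with $\varepsilon/2$ to an $\varepsilon/2$-optimal policy, and using $N\le K/(1-\gamma)$, we obtain our characterization.

**Corollary 1.** *For all $\gamma,\varepsilon\in(0,1)$,*
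$$\min\Big\{\frac1{8(1-\gamma)},\ \frac1{80\varepsilon}-1\Big\}\ \le\ m^*(\gamma,\varepsilon)\ \le\ O\Big(\min\Big\{\frac1{1-\gamma},\frac1\varepsilon\Big\}\log\frac2\varepsilon\Big).$$

## 6 CONCLUSION AND PERSPECTIVES

Monitored PC-MDPs can be solved to any additive accuracy at the designer's discount factor, with every constraint met exactly. The memory needed is bounded in terms of the accuracy alone, provided that it is updated at random. Stationary policies, and deterministic counters much shorter than the horizon, can lose a constant amount of normalized value.

Three questions remain open. We do not know whether the logarithm in Theorem 2 is necessary. We also do not know whether controllers of that size can be found in polynomial time: Theorem 3 bounds only the average memory per state, and it loses a factor $n+1$ and three logarithms. Finally, our proofs do not cover nested or time-bounded constraints.
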